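\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bk}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Frank-Wolfe on Random Polytopes without Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Frank-Wolfe algorithm adds one vertex to its solution at each step, so it must be slow on any polytope whose points lack good sparse approximations. Vijaykumar showed that this is the typical situation: on a spherical or Gaussian random polytope in $\R^d$ with polynomially many vertices, an error of order $1/d$ can require $\Omega(d/\log d)$ steps, with high probability.

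We give a short, self-contained proof of this theorem. The metric entropy calculation is replaced by the determinant of a diagonal matrix. The probabilistic part is reduced to a union bound and two values of a one-dimensional density. No concentration inequality is used, and the constants and the failure probability improve on the original ones.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction \& Related Work}

Many large convex programs are posed over domains on which linear optimization is cheap but projection is not. The algorithm of \citet{fw} and its variants are designed for such domains. Their iterates are \emph{sparse}: the $k^{\text{th}}$ one is a convex combination of at most $k$ vertices. Sparsity is also the classical source of lower bounds for these methods, beginning with the simplex.\footnote{See \citet{jaggi} and \citet{gh}. For the link with the approximate Carath\'eodory problem, see \citet{mirrokni} and \citet{cp}.}

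\citet[Theorem 2]{vij} proved that the same obstruction is present in the \emph{average case}, for the convex hull of random points on the sphere. That proof first finds a ball inside the polytope. It uses a facet estimate of \citet{piv}, which goes back to \citet{dfm}, together with a bound on spherical caps derived from a Gaussian coupling and Borell's inequality. It then compares the metric entropy of the polytope with that of its sparse points. We know of no other proof in the literature. Recently, \citet[Theorem B]{hp} obtained matching upper and lower bounds for Frank-Wolfe in a different regime, where the number of random points is proportional to $d$.

We keep Vijaykumar's plan of finding a ball and then counting supports, and simplify both halves. The main saving comes from forgetting the weights of a sparse point and remembering only that it lies in one of a few $k$-dimensional subspaces. The part of a ball that is close to such a subspace still fits in the ball after a linear map of large determinant, so it has small volume. No weights need to be discretized, and no bound on the diameter of the polytope is needed.

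Both halves draw on known ideas. Covering by neighborhoods of subspaces was used for sparse representation in redundant dictionaries by \citet{at} and by \citet[Theorem 1]{mm}. The latter result is the closest antecedent of our Proposition~\ref{prop:ball}, and it gives a bound of the same form. Its proof uses the exact law of a random projection and a tail bound for the beta distribution. In their place we use the familiar device of enclosing a set in an ellipsoid. Testing a random polytope on a net of directions is also standard; see \citet{lprt} and \citet{mendelson}. Our contribution is the short route to the theorem, and none of these results is assumed.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.24\textwidth}|p{0.40\textwidth}|p{0.24\textwidth}|}
\hline
 & \citet{vij} & This paper \\ \hline\hline
Sparsity bound & Covering of the weight simplex, perturbation of weights, volumetric entropy bound & One determinant \\ \hline
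Size of a cap & Gaussian coupling, Gaussian tail bound, Borell's inequality & Two density values \\ \hline
Inscribed ball & Pivovarov's facet lemma & A grid of directions \\ \hline\hline
Radius obtained & $1/(2\sqrt d)$ & $1/\sqrt d$ \\ \hline
Failure probability & $2m^de^{-m/20}$ & $(16d)^de^{-m/20}$ \\ \hline
\end{tabular}
\vspace{1em}
\caption{\label{tab:overview}Ingredients and outcomes of the two proofs, for $m$ random points on the unit sphere of $\R^d$.}
\end{table}

\subsection{Discussion of Results}
Table~\ref{tab:overview} compares the two arguments. The main result is Theorem~\ref{thm:random}, whose proof is given in full in Section~\ref{sec:lower}. It covers every dimension $d\ge6$, both conclusions of the original theorem, and both forms of its probability bound.

The larger radius serves a purpose. The original theorem is stated at tolerance $\delta/d$, while the last display of its proof concerns tolerance $\delta/(16d)$. With radius $1/\sqrt d$ we obtain the stated form for every $\delta\in(0,1]$.

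The same argument gives two companion results of \citet{vij}: the volume bound for general polytopes (Theorem~\ref{thm:volume}) and the Gaussian case (Proposition~\ref{prop:gauss}). These are proved in the appendix and are not needed for Theorem~\ref{thm:random}. We do not revisit that paper's separate results on infinite vertex sets and statistical estimation.

\section{Preliminaries}

We recall the model of \citet{vij}, for a finite nonempty set $V\subset\R^d$.

\begin{definition}
For $k\ge1$, let $\conv_k(V)$ be the set of convex combinations of at most $k$ points of $V$. A \emph{$k$-sparse programming algorithm} is any rule $A$ that assigns to each cost function $f$ a point $A(V,f)\in\conv_k(V)$.
\end{definition}

The cost functions are the squared distances $f_x(y)=\norm{x-y}^2$, for $x\in\R^d$.

\begin{definition}
For $\eps>0$, the \emph{sparse programming complexity} $S(V,\eps)$ is the least $k\ge1$ for which
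\[
\inf_A\,\sup_{x\in\R^d}\Big\{f_x(A(V,f_x))-\min_{\conv(V)}f_x\Big\}\le\eps,
\]
where $A$ ranges over the $k$-sparse programming algorithms.\footnote{For $P=\conv(V)$, this is also written $S(P,\eps)$ by \citet{vij}.}
\end{definition}

This number is finite, since $k=\#V$ allows exact minimization. When $x\in\conv(V)$ the minimum of $f_x$ is zero, which gives the only property of $S$ that we use.

\begin{lemma}\label{lem:close}
If $k=S(V,\eps)$, then $\dist(x,\conv_k(V))^2\le\eps$ for all $x\in\conv(V)$.
\end{lemma}

\subsection{Notation}
Norms and distances are Euclidean, and logarithms are natural. We write $B$ for the closed unit ball of $\R^d$, $S^{d-1}$ for its boundary, and $\vartheta(K)=\vol(K)/\vol(B)$ for the relative volume of a set $K$.

\section{Lower Bounds}\label{sec:lower}

The first step is deterministic: a polytope with few vertices is hard at any scale below its inradius.

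\begin{proposition}\label{prop:ball}
Suppose that $V\subset\R^d$ has at most $m$ points and that $\conv(V)$ contains a ball of radius $r>0$. Then for all $\delta\in(0,1]$,
\[
S(V,\delta r^2)\ge\frac{d\log(1/\delta)}{\log(edm^2)+\log(1/\delta)}.
\]
\end{proposition}

\begin{proof}
Put $k=S(V,\delta r^2)$. The right-hand side is less than $d$, so we may assume $k<d$. Translate and rescale so that the ball is $B$. Each $k$-tuple of points of $V$ lies in some $k$-dimensional linear subspace $E$. By Lemma~\ref{lem:close}, $B$ is therefore the union of at most $m^k$ sets of the form
\[
T=\{x\in B\mid \dist(x,E)^2\le\delta\}.
\]
Let $L$ be the linear map that multiplies $E$ by $\sqrt{1/(d+1)}$ and $E^\perp$ by $\sqrt{d/((d+1)\delta)}$. For $x\in T$ we have $\norm{Lx}^2\le\frac1{d+1}+\frac d{d+1}=1$. Thus $L(T)\subset B$, and
\[
\vartheta(T)^2\le(\det L)^{-2}=(1+1/d)^d\,d^k\delta^{d-k}\le e\,d^k\delta^{d-k}.
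\]
One of the sets has $\vartheta(T)\ge m^{-k}$. Since $k\ge1$, it follows that
\begin{equation}\label{eq:count}
1\le(edm^2)^k\,\delta^{d-k}.
\end{equation}
Taking logarithms and solving for $k$ gives the claim.
\end{proof}

\begin{example}[$\ell^1(d)$ ball]
For $V=\{\pm e_1,\dots,\pm e_d\}$ we may take $m=2d$ and $r=1/\sqrt d$, so
\[
S(V,\delta/d)\ge\frac{d\log(1/\delta)}{\log(4ed^3)+\log(1/\delta)}.
\]
\end{example}

A different choice of $L$ lets volume take the place of the inradius. This recovers \citet[Theorem 1]{vij}, with $\log 2$ instead of $3$ in the denominator; see Appendix~\ref{app:volume}.

\begin{theorem}\label{thm:volume}
Let $P=\conv(V)\subset\R^d$ have positive volume and diameter at most $1$, where $\#V=m$. Then for all $\eps\in(0,1]$,
\[
S(V,\eps^2/4)\ge\frac{\log\vartheta(P)+d\log(1/\eps)}{\log2+\log m+\log(1/\eps)}.
\]
\end{theorem}

We now come to the main theorem, which says that a random polytope behaves like the $\ell^1(d)$ ball.

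\begin{theorem}\label{thm:random}
Let $d\ge6$ and $\alpha>0$, and let $1\le m\le\alpha d^\alpha$. Let $V=\{v_1,\dots,v_m\}$ consist of independent uniform points of $S^{d-1}$, and put $P=\conv(V)$. With probability at least $1-(16d)^de^{-m/20}$, we have for all $\delta\in(0,1]$
\begin{equation}\label{eq:main}
\vartheta(P)\ge\Big(\frac1{\sqrt d}\Big)^d,
\qquad
S(V,\delta/d)\ge\frac{d\log(1/\delta)}{4(\alpha+\frac12)\log d+\log(1/\delta)}.
\end{equation}
In particular, this event has probability
\begin{enumerate}
\item[(a)] at least $1-2\exp(d\log m-m/20)$, and
\item[(b)] at least $1-\eta$, whenever $0<\eta\le\frac12$ and $m\ge140\,d\log(d)\log(1/\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\alpha\le e^\alpha\le d^\alpha$, we have $m\le d^{2\alpha}$ and hence $edm^2\le d^{4\alpha+2}$. By Proposition~\ref{prop:ball}, both parts of \eqref{eq:main} therefore hold as soon as $P\supset B/\sqrt d$. To establish this inclusion, we first look in a single direction.

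\begin{lemma}\label{lem:cap}
For every unit vector $w$, we have $\Prob\big(\sqrt d\,\bk{v_1}{w}\ge\frac98\big)\ge\frac1{20}$.
\end{lemma}

Indeed, the slice of the sphere at height $s$ has area proportional to $(1-s^2)^{(d-2)/2}$, and the element of arc length is $ds/\sqrt{1-s^2}$. So the density of $\sqrt d\,\bk{v_1}{w}$ is proportional to the even function
\[
h(t)=(1-t^2/d)^{(d-3)/2},\qquad |t|\le\sqrt d.
\]
This function decreases for $t\ge0$, and
\[
h(0)=1,\qquad h(\sqrt3)=\Big(1+\frac3{d-3}\Big)^{-(d-3)/2}\ge e^{-3/2}.
\]
Its integral over $[0,\frac98]$ is thus at most $\frac98$, while its integral over $[\frac98,\sqrt3]$ is at least $(\sqrt3-\frac98)e^{-3/2}>0.6\cdot0.22>\frac18$. Hence at least a tenth of the mass on the positive axis lies beyond $\frac98$, which proves the lemma.

\smallskip
Now divide $[-1,1]^d$ into $(16d)^d$ equal cubes, each of diameter $1/(8\sqrt d)$, and fix a unit vector $w$ in every cube that meets the sphere. By Lemma~\ref{lem:cap} and a union bound, outside an event of probability at most
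\[
(16d)^d(19/20)^m\le(16d)^de^{-m/20},
\]
each such $w$ has an index $i$ with $\sqrt d\,\bk{v_i}{w}\ge\frac98$. Any unit vector $u$ shares a cube with some $w$, and for the corresponding index,
\[
\bk{v_i}{u}\ge\bk{v_i}{w}-\norm{u-w}\ge\frac9{8\sqrt d}-\frac1{8\sqrt d}=\frac1{\sqrt d}.
\]
So every closed half-space containing $P$ contains $B/\sqrt d$. This gives $P\supset B/\sqrt d$ and proves the main assertion.

It remains to restate the probability. Part (a) is immediate for $m\ge16d$. For smaller $m$ it is vacuous, because $2e^{-m/20}>1$ when $m\le2$, and $d\log m>m/20$ when $3\le m<16d$. For part (b), the inequalities $16d\le d^3$ and $2\log(1/\eta)\ge1$ give
\[
d\log(16d)+\log(1/\eta)\le7d\log(d)\log(1/\eta)\le m/20.\qedhere
\]
\end{proof}

\begin{rmk}
Since $\log d\ge1$, Theorem~\ref{thm:random} contains \citet[Theorem 2]{vij} with the universal constant $C=140$. There the condition in (b) reads $m\ge Cd\log^2(d)\log(1/\eta)$, and the volume bound is $(2\sqrt d)^{-d}$. The ranges of $\delta$ and $\eta$ are implicit in that statement. The range $\delta\le1$ is the one in which $\log(1/\delta)\ge0$. One must also keep $\eta$ away from $1$, since otherwise $m=1$ would be admissible. Any fixed upper limit below $1$ may replace $\frac12$, at the cost of changing $C$.
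\end{rmk}

\section{Conclusion}

The average-case lower bound for Frank-Wolfe rests on two elementary facts. A random polytope contains a ball of radius $1/\sqrt d$, and a ball cannot be covered by a few thin neighborhoods of low-dimensional subspaces. The second fact does not use the signs or sizes of the weights. Consequently, for targets in the inscribed ball, the same number of vertices is needed even if an algorithm may output arbitrary linear combinations of them.

\appendix

\section{Section 3 Proofs}

\subsection{Proof of Theorem \ref{thm:volume}}\label{app:volume}
Put $k=S(V,\eps^2/4)$. The claim is equivalent to $\vartheta(P)\le(2m)^k\eps^{d-k}$.

\begin{proof}
Translate a point of $P$ to the origin, so that $P\subset B$ and $\vartheta(P)\le1$. This settles the case $k\ge d$. If $k<d$, then by Lemma~\ref{lem:close}, $P$ is covered by at most $m^k$ sets $T=\{x\in B\mid\dist(x,E)\le\eps/2\}$, where $E$ is a $k$-dimensional linear subspace. Multiplying $E$ by $1/\sqrt2$ and $E^\perp$ by $\sqrt2/\eps$ maps $T$ into $B$. Hence $\vartheta(T)\le2^{k-d/2}\eps^{d-k}$, and summing over the cover proves the claim.
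\end{proof}

\subsection{Extension to Gaussian Polytopes}
The following contains \citet[Proposition 5]{vij}, where the failure probability is $3e^{-d}$.

\begin{proposition}\label{prop:gauss}
There are universal constants $c,C>0$ with the following property. Let $d\ge6$ and $10d\log^2d\le m\le\alpha d^\alpha$. Let $V$ consist of the points $v_i=g_i/\sqrt d$, where $g_1,\dots,g_m$ are independent standard Gaussian vectors in $\R^d$. With probability at least $1-e^{-d}$, we have for all $\delta\in(0,1]$
\[
\vartheta(\conv(V))\ge\Big(\frac c{\sqrt d}\Big)^d,
\qquad
S(V,\delta/d)\ge\frac{d\log(1/\delta)}{(4\alpha+C)\log d+\log(1/\delta)}.
\]
\end{proposition}

\begin{proof}
The standard normal density is at most $0.4$, and $\mathbb{E}\norm{v_1}^2=1$. By Markov's inequality, every unit vector $w$ therefore satisfies
\[
\Prob\big(\sqrt d\,\bk{v_1}{w}\ge1.1,\ \norm{v_1}\le10\big)\ge0.5-0.44-0.01=\tfrac1{20}.
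\]
Repeat the grid argument of Theorem~\ref{thm:random} with this event, using $(200d)^d$ cubes of diameter $1/(100\sqrt d)$. Passing from $w$ to $u$ now costs at most $10\norm{u-w}\le0.1/\sqrt d$. Hence $\conv(V)\supset B/\sqrt d$, except with probability at most
\[
(200d)^de^{-m/20}\le\exp\big\{d\big(5.3+\log d-\tfrac12\log^2d\big)\big\}.
\]
For $d\ge150$ we have $\log d>5$, so this is at most $e^{-d}$. In that range put $c_d=1$.

The finitely many dimensions $6\le d<150$ affect only the constants. The points $v_1,\dots,v_{d+1}$ almost surely span a simplex with nonempty interior. So there is $c_d\in(0,1]$, depending only on $d$, such that this simplex contains a ball of radius $c_d/\sqrt d$ with probability at least $1-e^{-d}$.

In every dimension, then, $\conv(V)$ contains a ball of radius $c_d/\sqrt d$ with the required probability. This gives the volume bound with $c=\min_dc_d$. Put $M=\max_dc_d^{-2d}<\infty$ and $k=S(V,\delta/d)$; we may assume $k<d$. Inequality \eqref{eq:count} holds with $\delta/c_d^2$ in place of $\delta$, trivially so if that ratio exceeds $1$. Therefore
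\[
1\le(edm^2)^k(\delta/c_d^2)^{d-k}\le(Md^{4\alpha+2})^k\,\delta^{d-k}.
\]
Taking logarithms gives the second bound with $C=2+\log M$.
\end{proof}

\end{document}
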